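\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\gen}{\varepsilon_{\mathrm{gen}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Generalization of the Lion and CLion Optimizers by Counting Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lion is a sign-based momentum method for training deep networks. Huang, Zhang and Chen bounded its generalization error by $O(\frac{1}{N\tau^T})$, where $N$ is the number of samples, $T$ is the number of steps, and $\tau$ is the least magnitude of a nonzero coordinate of the gradient estimator. Their proof is an induction on the iterates and momenta of two coupled runs. We prove the stronger bound $O(\frac{T^2}{N})$ in a few lines, from one run and without smoothness: the algorithm reads at most $T$ samples and takes $T$ bounded steps. The same lines give their $O(\frac1N)$ bound for Cautious Lion (CLion) at every fixed $T$. They also assert this rate uniformly in $T$ at step size $\frac{1}{\sqrt d\,T}$. We show that this last assertion is false, and that the correct worst-case rate in that regime is $\Theta(\frac{1}{\sqrt N})$.
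\end{abstract}

\section{Introduction}
Sign-based methods such as SignSGD~\citep{bernstein2018} and Lion~\citep{chen2023} are memory-efficient alternatives to adaptive gradient methods. Most of their theory concerns optimization. For example, \citet{dong2024} and \citet{jiang2025} obtained convergence rates for Lion on nonconvex problems.

Recently, \citet{huang2026} turned to generalization. Their Theorem~1 bounds the generalization error of Lion by $O(\frac{1}{N\tau^T})$. Their Theorem~2, derived from the same argument, states the bound $O(\frac1N)$ for a new variant called CLion. The argument follows the stability method of \citet{hardt2016}. It runs the algorithm on two datasets that differ in one sample, treats the sign map as $\frac{2\sqrt d}{\tau}$-Lipschitz along these runs, and tracks the differences of the iterates, momenta and gradient estimators by induction.

Our proof rests on a different and known observation: a sample that is never drawn cannot influence the output. \citet{hardt2016} used it for the initial phase of nonconvex SGD, and \citet{bassily2020} used it for nonsmooth convex SGD. The closest result is due to \citet[Theorem~4.14 of the arXiv version]{lei2023}, who bounded the stability of any ``sampling-determined'' algorithm with bounded output through the probability of drawing the replaced sample. More recently, \citet{shin2026} obtained a stability bound of order $\eta T^2/N$ for SGD with rounded updates. Our Lemma~\ref{lem:count} could be deduced from Lei's theorem, after recentering, together with the theorem that stability implies generalization. We prove it directly, and need neither of these results nor a second dataset.

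\begin{table}[ht]
\centering
\caption{Generalization error bounds. The constants in the last column do not depend on $T$.}
\label{tab:1}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c}
\hline
\textbf{Algorithm} & \textbf{Regime} & \textbf{\citet{huang2026}} & \textbf{This paper}\\ \hline
Lion, SignSGD & $\eta=O(1/\sqrt d)$ & $O(1/(N\tau^T))$ & $O(T^2/N)$\\ \hline
CLion & $\eta=1/\sqrt d$, $T=O(1)$ & $O(1/N)$ & $O(1/N)$\\ \hline
CLion & $\eta=1/(\sqrt d\,T)$, all $T$ & $O(1/N)$ (claimed) & $\Theta(1/\sqrt N)$ (worst case)\\ \hline
\end{tabular}
\end{table}

\subsection*{Contributions}
Table~\ref{tab:1} summarizes the results.
\begin{itemize}
\item[1)] We prove the Lion theorem of \citet{huang2026} in full, with a bound that is free of $\tau$ and polynomial in $T$ (Theorem~\ref{th:lion}). The proof uses no coupling, recursion, smoothness or variance bound.
\item[2)] The same argument proves their CLion theorem for every fixed $T$, at both of their step sizes (Theorem~\ref{th:clion}).
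\item[3)] We do not prove the version of their CLion theorem that is uniform in $T$, because it is false (Theorem~\ref{th:lower}). We prove the optimal replacement, and we recover $O(\frac1N)$ under the extra condition that their argument needs (Theorem~\ref{th:long}). These two results play no part in the short proofs.
\end{itemize}
Their convergence theorem is a separate result, which we do not consider.

\section*{Notations}
We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $(c)_k$ for the $k$-th coordinate of $c$. The map $\sign$ acts on each coordinate, with $\sign(0)=0$.

\section{Preliminaries}
\subsection{Problem}
Let $f(w;\xi)\ge0$ be a differentiable, possibly nonconvex loss with $w\in\R^d$. Let $S=(\xi_1,\dots,\xi_N)$ consist of independent samples from a distribution $\mathcal D$. The population risk, assumed finite, and the empirical risk are
\[
F(w)=\E_{\xi\sim\mathcal D}[f(w;\xi)],\qquad F_S(w)=\frac1N\sum_{i=1}^N f(w;\xi_i).
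\]

\subsection{Definition of Generalization Error}
For an algorithm with output $w_T$, we study
\[
\gen=\E[F(w_T)-F_S(w_T)],
\]
where the expectation covers both $S$ and the random choices of the algorithm.

\section{Lion and Cautious Lion Optimizers}
Algorithm~\ref{alg:1} describes both methods. As in the generalization proofs of \citet{huang2026}, running on $S$ means drawing a uniform index at each step.

\begin{algorithm}[ht]
\caption{Lion~\citep{chen2023} and CLion~\citep{huang2026} on a dataset $S$}
\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a map $h$, $\eta>0$, $0\le\lambda\le1/\eta$, $\beta_1,\beta_2\in[0,1)$, a fixed $w_0\in\R^d$, and $m_0=0$;
\FOR{$t=1,\dots,T$}
\STATE Draw $j_t\in[N]$ uniformly, independently of $S$ and of the earlier indices;
\STATE $g_t=\nabla f(w_{t-1};\xi_{j_t})$;
\STATE $c_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $m_t=\beta_2m_{t-1}+(1-\beta_2)g_t$;
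\STATE $w_t=(1-\eta\lambda)w_{t-1}-\eta h(c_t)$;
\ENDFOR
\STATE \textbf{Output:} $w_T$.
\end{algorithmic}
\end{algorithm}

Lion takes $h=\sign$, and SignSGD is its special case $\beta_1=\beta_2=\lambda=0$. CLion takes $\beta_1,\beta_2,\lambda>0$, a threshold $\nu>0$, and
\[
h(c)=\begin{cases}\sign(c)&\text{if every nonzero coordinate of $c$ has magnitude at least $\nu$},\\ c&\text{otherwise.}\end{cases}
\]
With $a=1-\eta\lambda\in[0,1]$, the updates unroll to
\begin{align}
w_t&=a^tw_0-\eta\sum_{s=1}^t a^{t-s}h(c_s),\label{eq:w}\\
c_t&=(1-\beta_1)g_t+\beta_1(1-\beta_2)\sum_{s=1}^{t-1}\beta_2^{t-1-s}g_s.\label{eq:c}
\end{align}
The weights in \eqref{eq:c} are nonnegative and sum to $1-\beta_1\beta_2^{t-1}\le1$.

\section{Generalization Analysis}
This section treats Lion first and CLion second. \citet{huang2026} work under the three conditions below. Our short proofs need only the first.

\begin{assumption}[\textbf{Lipschitzness}]\label{ass:g}
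For every $\xi$, the function $f(\cdot\,;\xi)$ is $G$-Lipschitz.
\end{assumption}
\begin{assumption}[\textbf{Smoothness}]\label{ass:s}
For every $\xi$, the gradient $\nabla f(\cdot\,;\xi)$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[\textbf{Bounded Variance}]\label{ass:v}
For every $w$, we have $\E[\nabla f(w;\xi)]=\nabla F(w)$ and $\E\|\nabla f(w;\xi)-\nabla F(w)\|^2\le\sigma^2$.
\end{assumption}

As in their proofs, $G$, $L$ and $\sigma$ count as constants. Assumption~\ref{ass:g} and \eqref{eq:c} give $\|c_t\|\le G$.

\subsection{Generalization Error of Lion Optimizer}

\begin{lemma}\label{lem:count}
Under Assumption~\ref{ass:g}, if Algorithm~\ref{alg:1} always has $\|h(c_t)\|\le B$, then
\[
|\gen|\le\frac{2GB\eta T^2}{N}.
\]
\end{lemma}

\begin{proof}
The indices $j_1,\dots,j_T$ are independent of $S$, so it suffices to prove the bound with the indices fixed. Put $D_i(w)=F(w)-f(w;\xi_i)$, so that $\gen=\frac1N\sum_i\E[D_i(w_T)]$. Each $D_i$ is $2G$-Lipschitz and has mean zero at any point that is independent of $\xi_i$.

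If $i$ is never drawn, then $w_T$ is such a point, and $\E[D_i(w_T)]=0$. At most $T$ indices $i$ remain. For these we use the deterministic point $u=a^Tw_0$, which satisfies $\|w_T-u\|\le B\eta T$ by \eqref{eq:w}:
\[
\big|\E[D_i(w_T)]\big|=\big|\E[D_i(w_T)-D_i(u)]\big|\le2GB\eta T.
\]
Summing these terms and dividing by $N$ finishes the proof.
\end{proof}

\begin{theorem}\label{th:lion}
Under Assumption~\ref{ass:g}, Lion and SignSGD satisfy
\begin{equation}\label{eq:lion}
|\gen|\le\frac{2G\eta\sqrt d\,T^2}{N}.
\end{equation}
In particular, let $\tau$ be the least magnitude of a nonzero coordinate of $c_1,\dots,c_T$, or any positive lower bound on it. Then
\begin{equation}\label{eq:tau}
|\gen|\le\frac{2G\eta\sqrt d\;C}{N\tau^T},\qquad
C=\begin{cases}(1-\tau)^{-2}&\text{if }\tau<1,\\ T^2G^T&\text{if }\tau\ge1,\end{cases}
\end{equation}
which is $O(\frac{1}{N\tau^T})$ for $\eta=O(\frac1{\sqrt d})$.
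\end{theorem}

\begin{proof}
Lemma~\ref{lem:count} with $B=\sqrt d$ gives \eqref{eq:lion}. For \eqref{eq:tau} we check that $T^2\tau^T\le C$. If $\tau<1$, the AM--GM inequality gives $T\tau^{T/2}\le1+\tau+\dots+\tau^{T-1}\le(1-\tau)^{-1}$. If $\tau\ge1$, we use $\tau\le\max_t\|c_t\|\le G$.
\end{proof}

\begin{remark}
This proves Theorem~1 of \citet{huang2026}. Their interest is in small $\tau$, and for $\tau\le\frac12$ we have $C\le4$. Since \eqref{eq:lion} does not involve $\tau$, the bound \eqref{eq:tau} holds whether $\tau$ is taken over one run or over all runs.
\end{remark}

\begin{remark}
For $\tau\ge1$ the constant has to depend on $T$. (The original induction also absorbs a constant at each step.) To see this, run SignSGD with $d=\eta=1$, $w_0=0$ and $\xi$ uniform on $\{\pm1\}$. Let $f(w;\xi)=\tau\ell(\xi w+T+1)$, where $\ell(s)=\int_0^{\max(s,0)}\min(r,1)\,dr$. All three assumptions hold with $G=L=\sigma=\tau$. On $[-T,T]$ the loss is $\tau\xi w$ plus a constant. Hence $|c_t|=\tau$, $w_T=-\sum_t\xi_{j_t}$ and $\gen=\tau T/N$, so $N\tau^T\gen$ is unbounded in $T$.
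\end{remark}

\subsection{Generalization Error of CLion Optimizer}
Theorem~2 of \citet{huang2026} assumes $\nu\ge1$. It states the rate $O(\frac1N)$ with $\eta=\frac1{\sqrt d}$ when $T=O(1)$, and with $\eta=\frac{1}{\sqrt d\,T}$ otherwise.

\begin{theorem}\label{th:clion}
Under Assumption~\ref{ass:g}, CLion with $\nu\ge1$ satisfies
\[
|\gen|\le\frac{2G^2\eta T^2}{N}.
\]
At either of the two step sizes, this is $O(\frac1N)$ for every fixed $T$.
\end{theorem}

\begin{proof}
Since $\nu\ge1$, the map $h$ does not increase the magnitude of any coordinate. Thus $\|h(c_t)\|\le\|c_t\|\le G$, and Lemma~\ref{lem:count} applies with $B=G$.
\end{proof}

The smaller step size is intended to make the constant independent of $T$. The argument given for this compares the run on $S$ with the run $(w_t',g_t',c_t')$ that uses the same indices but has $\xi_i$ replaced by an independent copy. It relies on the inequality
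\begin{equation}\label{eq:H}
\|h(c_t)-h(c_t')\|\le2\sqrt d\,\|c_t-c_t'\|\qquad\text{for all $t\in[T]$ and $i\in[N]$},
\end{equation}
which is checked only when both runs use the same branch of $h$. Across the branches, $h$ is discontinuous. For instance, with $\nu=1$ we have $h(2,0)=(1,0)$, whereas $h(2,\delta)=(2,\delta)$ for $0<\delta<1$. The next theorem shows that the conclusion itself fails.

\begin{theorem}\label{th:lower}
Let $d=3$, $w_0=0$, $\nu=1$, $\beta_1=\frac18$, $\beta_2\in(0,1)$, $\lambda=\sqrt3$ and $\eta=\frac{1}{\sqrt d\,T}$. There are a nonnegative loss and a distribution, independent of $N$ and $T$ and satisfying Assumptions~\ref{ass:g}--\ref{ass:v}, for which CLion has
\[
\liminf_{T\to\infty}\gen\ge\frac{1}{4\sqrt N}\qquad\text{for every }N.
\]
On the same problem and with the same parameters, Lion has $0\le\gen\le3/N$ for all $N$ and $T$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The following bounds do hold uniformly in $T$, and are proved in Appendix~\ref{app:long}.

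\begin{theorem}\label{th:long}
Run CLion with $\nu\ge1$ and $\eta=\frac{1}{\sqrt d\,T}$ under Assumption~\ref{ass:g}.
\begin{itemize}
\item[(i)] We have $|\gen|\le C_0G^2/\sqrt N$ for an absolute constant $C_0$.
\item[(ii)] If Assumption~\ref{ass:s} holds and \eqref{eq:H} holds almost surely, then $|\gen|\le4G^2e^{2L}/N$. Condition \eqref{eq:H} is automatic when $G\le\nu$.
\end{itemize}
\end{theorem}

\begin{remark}
By Theorem~\ref{th:lower}, the rate in (i) is optimal, and CLion can generalize worse than Lion. In the example, the switch between branches detects the sign of an empirical mean of size $N^{-1/2}$ and converts it into a displacement of constant size. \citet{shin2026} used a related threshold effect to prove an $N^{-1/2}$ lower bound for full-batch gradient descent with rounding.
\end{remark}

\section{Conclusions}
The generalization bound for Lion follows from counting the samples that are read and bounding the distance travelled. The parameter $\tau$ and the exponential dependence on $T$ are not needed. The same count gives the rate $O(\frac1N)$ for CLion at every fixed horizon. Over unbounded horizons with step size $\frac{1}{\sqrt d\,T}$, the worst-case rate for CLion is $\Theta(\frac1{\sqrt N})$.

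{\small
\begin{thebibliography}{10}

\bibitem[Bassily et~al.(2020)]{bassily2020}
R.~Bassily, V.~Feldman, C.~Guzm\'an, and K.~Talwar.
\newblock Stability of stochastic gradient descent on nonsmooth convex losses.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2006.06914.

\bibitem[Bernstein et~al.(2018)]{bernstein2018}
J.~Bernstein, Y.-X. Wang, K.~Azizzadenesheli, and A.~Anandkumar.
\newblock signSGD: Compressed optimisation for non-convex problems.
\newblock In \emph{International Conference on Machine Learning}, pages 560--569, 2018.

\bibitem[Chen et~al.(2023)]{chen2023}
X.~Chen, C.~Liang, D.~Huang, E.~Real, K.~Wang, H.~Pham, X.~Dong, T.~Luong, C.-J. Hsieh, Y.~Lu, et~al.
\newblock Symbolic discovery of optimization algorithms.
\newblock In \emph{Advances in Neural Information Processing Systems}, 36:49205--49233, 2023.

\bibitem[Dong et~al.(2024)]{dong2024}
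Y.~Dong, H.~Li, and Z.~Lin.
\newblock Convergence rate analysis of Lion.
\newblock arXiv:2411.07724, 2024.

\bibitem[Hardt et~al.(2016)]{hardt2016}
M.~Hardt, B.~Recht, and Y.~Singer.
\newblock Train faster, generalize better: Stability of stochastic gradient descent.
\newblock In \emph{International Conference on Machine Learning}, pages 1225--1234, 2016.

\bibitem[Huang et~al.(2026)]{huang2026}
F.~Huang, G.~Zhang, and S.~Chen.
\newblock CLion: Efficient cautious Lion optimizer with enhanced generalization.
\newblock arXiv:2604.14587, 2026.

\bibitem[Jiang and Zhang(2025)]{jiang2025}
W.~Jiang and L.~Zhang.
\newblock Convergence analysis of the Lion optimizer in centralized and distributed settings.
\newblock arXiv:2508.12327, 2025.

\bibitem[Lei(2023)]{lei2023}
Y.~Lei.
\newblock Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems.
\newblock In \emph{Conference on Learning Theory}, pages 191--227, 2023. arXiv:2206.07082.

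\bibitem[Shin and Park(2026)]{shin2026}
J.~Shin and S.~Park.
\newblock Uniform stability and generalization error of GD and SGD on fixed-point parameters.
\newblock arXiv:2606.06934, 2026.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin.
\newblock \emph{High-Dimensional Probability}.
\newblock Cambridge University Press, 2018.

\end{thebibliography}
}

\appendix

\section{Lower Bound for CLion Optimizer}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\textbf{The problem.} Write $w=(x,y,z)$, and let $\xi$ be uniform on $\{\pm1\}$. Put $b=(1-e^{-1/2})/\sqrt3$, and let $U\subset\R^2$ be the open unit disc centered at $(1,b)$. Choose a smooth function $\varphi:\R^2\to[0,\frac12]$ that is positive exactly on $U$ and has $\|\nabla\varphi\|\le1$. Choose a smooth, compactly supported function $\chi$ that equals $1$ on a neighborhood of $Q=[-19,19]^2\times[-1,1]$. Define
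\[
f(w;\xi)=M+\chi(w)\big(-4\xi(x+y)-14y+z\varphi(x,y)\big),
\]
with a constant $M$ large enough that $f\ge0$. The first and second derivatives of $f$ are bounded, so Assumptions~\ref{ass:g}--\ref{ass:v} hold with absolute constants. On $Q$,
\begin{equation}\label{eq:grad}
\nabla f(w;\xi)=\big(-4\xi+z\,\partial_x\varphi,\ \ -4\xi-14+z\,\partial_y\varphi,\ \ \varphi\big).
\end{equation}

While the iterates lie in $Q$, \eqref{eq:c} and \eqref{eq:grad} bound the three coordinates of $h(c_t)$ in magnitude by $5$, $19$ and $1$, for either algorithm. Since $\eta T<1$, induction with \eqref{eq:w} shows that the iterates never leave $Q$. Therefore, with $\mu=\frac1N\sum_i\xi_i$,
\begin{equation}\label{eq:gap}
\gen=4\,\E[\mu(x_T+y_T)].
\end{equation}
Put $\zeta_t=\xi_{j_t}$. In \eqref{eq:c}, the current gradient has weight $\frac78$, and the earlier ones have positive weights of total at most $\frac18$. Thus \eqref{eq:grad} gives, for either algorithm,
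\begin{equation}\label{eq:signs}
-\zeta_t(c_t)_1\ge\tfrac78\cdot3-\tfrac18\cdot5=2,\qquad
-(c_t)_2\ge\tfrac78\cdot9>2,\qquad
-(c_t)_1-(c_t)_2\ge\tfrac78\cdot4>3.
\end{equation}

\textbf{The Lion path.} Here $a=1-1/T$. By \eqref{eq:signs}, the first two coordinates of the Lion iterate are
\[
p_t=(\bar x_t,\bar y_t)=\eta\sum_{s=1}^ta^{t-s}(\zeta_s,1),\qquad\text{so that}\quad\bar y_t=\frac{1-a^t}{\sqrt3}.
\]
Since $\E[\mu]=0$ and $\E[\mu\zeta_s]=1/N$, \eqref{eq:gap} shows that Lion has $\gen=4\bar y_T/N\in[0,3/N]$.

\textbf{The CLion path.} From now on $(x_t,y_t,z_t)$ denotes the CLion iterate with the same data and indices. Let $\theta$ be the first $t<T$ with $p_t\in U$, and let $\theta=T$ if there is none. For $t\le\theta$, induction and \eqref{eq:signs} show that $(c_t)_3=0$, that step $t$ uses the sign branch, and that $(x_t,y_t)=p_t$.

If $\theta<T$, then $(g_{\theta+1})_3=\varphi(p_\theta)>0$. Every $(g_s)_3$ lies in $[0,\frac12]$, so \eqref{eq:c} gives $0<(c_t)_3\le\frac12$ for all $t>\theta$. All these steps therefore use the identity branch.

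Put $\Delta_t=(x_t+y_t)-(\bar x_t+\bar y_t)$. Then $\Delta_\theta=0$. For $t>\theta$, the last inequality in \eqref{eq:signs} and $\zeta_t+1\le2$ give $\Delta_t\ge a\Delta_{t-1}+\eta$. Hence $\Delta_T\ge\bar y_{T-\theta}$. Using $w_T\in Q$ and $a^{T/2}\le e^{-1/2}$, we obtain
\begin{equation}\label{eq:delta}
0\le\Delta_T\le40,\qquad\Delta_T=0\ \text{ if }\theta=T,\qquad\Delta_T\ge b\ \text{ if }\theta\le T/2.
\end{equation}
The error of Lion is nonnegative, so by \eqref{eq:gap} CLion has $\gen\ge4\,\E[\mu\Delta_T]$.

\textbf{The limit $T\to\infty$.} Fix $N$ and $S$. The $\zeta_s$ are then independent signs with mean $\mu$. For each $\delta>0$, Hoeffding's inequality and a union bound give
\[
\Pr\Big(\max_{t\le T}|\bar x_t-\mu\bar y_t|\ge\delta\ \Big|\ S\Big)\le2Te^{-3T\delta^2/2}\longrightarrow0.
\]
If $\mu<0$, the segment $\{(\mu y,y):0\le y\le1\}$ has positive distance from $U$, so $\Pr(\theta=T\mid S)\to1$. If $\mu>0$, then $p_{\lfloor T/2\rfloor}$ converges in probability to $(\mu b,b)\in U$, so $\Pr(\theta\le T/2\mid S)\to1$. Using \eqref{eq:delta} and averaging over the finitely many datasets, we get
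\[
\liminf_{T\to\infty}\gen\ge4b\,\E[\max(\mu,0)]=2b\,\E|\mu|.
\]
Finally, $\E[\mu^2]=1/N$ and $\E[\mu^4]\le3/N^2$, so H\"older's inequality gives
\[
\E|\mu|\ge\frac{(\E[\mu^2])^{3/2}}{(\E[\mu^4])^{1/2}}\ge\frac1{\sqrt{3N}}.
\]
The theorem follows because $2b/\sqrt3=\frac23(1-e^{-1/2})>\frac14$.
\end{proof}

\section{Upper Bounds for CLion Optimizer at Long Horizons}\label{app:long}

\begin{proof}[Proof of Theorem~\ref{th:long}]
(i) We use Dudley's inequality with the covering numbers of a Euclidean ball \citep[Theorem~8.1.3 and Corollary~4.2.13]{vershynin2018}, in the following form. Suppose a centered process $X_w$ has continuous paths on a ball of radius $R$ in $\R^d$, and
\[
\E\big[e^{s(X_w-X_v)}\big]\le e^{s^2K^2\|w-v\|^2/2}\qquad\text{for all $s\in\R$ and all $w,v$ in the ball}.
\]
Then $\E[\sup_wX_w]\le C_0KR\sqrt d$ for an absolute constant $C_0$.

By Assumption~\ref{ass:g} and Hoeffding's lemma, both processes $\pm(F-F_S)$ satisfy the hypothesis with $K=G/\sqrt N$. By \eqref{eq:w} and $\|h(c_t)\|\le G$, the output lies in the fixed ball with center $a^Tw_0$ and radius $R=G\eta T=G/\sqrt d$. This proves (i).

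(ii) This is the coupling argument of \citet{hardt2016} and \citet{huang2026}, reduced to one recursion by \eqref{eq:c}. Fix $i$ and put $\delta_t=\max_{s\le t}\E\|w_s-w_s'\|$, so that $\delta_0=0$. We have
\[
\|g_s-g_s'\|\le L\|w_{s-1}-w_{s-1}'\|+2G\,\mathbf 1\{j_s=i\},
\]
so \eqref{eq:c} gives $\E\|c_t-c_t'\|\le L\delta_{t-1}+2G/N$. By \eqref{eq:H} and $2\sqrt d\,\eta=2/T$,
\[
\delta_t\le\Big(1+\frac{2L}{T}\Big)\delta_{t-1}+\frac{4G}{TN},\qquad\text{and hence}\qquad\delta_T\le\frac{4Ge^{2L}}{N}.
\]
The point $w_T'$ has the same law as $w_T$ and is independent of $\xi_i$. Therefore
\[
\big|\E[F(w_T)-f(w_T;\xi_i)]\big|=\big|\E[f(w_T';\xi_i)-f(w_T;\xi_i)]\big|\le G\delta_T,
\]
and averaging over $i$ gives the bound.

If $G\le\nu$, then \eqref{eq:c} gives $\|c_t\|,\|c_t'\|\le(1-\beta_1\beta_2^{t-1})G<\nu$. The map $h$ is the identity on such vectors, so \eqref{eq:H} holds.
\end{proof}

\end{document}
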